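# SCHEDULING IDENTICAL JOBS WITH LABOR CONSTRAINTS: THE LIMITS OF LOWER BOUNDS AND FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the labor constrained scheduling problem when all jobs are identical, there are no precedence constraints, and the labor profile consists of at most $k$ tasks at fixed offsets. For fixed $k$, an instance is a bounded number of integers written in binary. We determine how well its makespan can be bounded from below. If $k$ is fixed, and either the labor capacity is fixed or the tasks have unit length, a family of valid inequalities yields in polynomial time a lower bound within a factor 2 of the optimum. Conversely, for every $\varepsilon>0$ there is a $k$ for which achieving the factor $2-\varepsilon$ is NEXP-hard, even with one worker and unit tasks. So 2 is the best constant that holds for all fixed $k$, and no complexity assumption is needed.

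The same construction shows that the time-indexed formulation is nearly optimal. For every $\varepsilon>0$ there is a $k$ such that no algorithm writes down a 0-1 formulation for horizon $T$ in time $O(T^{1-\varepsilon})$, whatever variables it uses. No mixed integer formulation for this $k$ can be produced in polynomial time either. Finally, when $k$ is unrestricted, the makespan of $n$ identical jobs is NP-hard to approximate within $n^{1-\varepsilon}$.

**Keywords:** Labor Constraints, Identical Jobs, Time-Indexed Formulations, Valid Inequalities, Lower Bounds, Computational Complexity

## 1 Introduction

In the labor constrained scheduling problem (LCSP), each job has a profile giving the number of workers it needs in each period of its execution. Jobs cannot be interrupted, the workforce is limited, and the makespan is to be minimized. Cavalcante, de Souza, Savelsbergh, Wang and Wolsey [8] studied industrial instances containing many identical jobs. Their heuristics found good schedules, but their linear relaxations gave weak lower bounds, and they asked whether better valid inequalities could be found. They also expressed the belief that varying profiles force the use of time-indexed formulations, whose size was their main computational obstacle.

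We examine both issues in the case that isolates the two distinctive features of those instances, namely repeated jobs and varying profiles. There is one job type and there are no precedence constraints. A job consists of at most $k$ tasks separated by exact delays. With one worker, the results are as follows.

- For every fixed $k$, a lower bound within a factor 2 can be computed in polynomial time.
- For every $\varepsilon>0$ there is a fixed $k$ for which no polynomial time algorithm achieves $2-\varepsilon$.
- For every $\varepsilon>0$ there is a fixed $k$ for which no 0-1 formulation with horizon $T$ can be generated in time $O(T^{1-\varepsilon})$, even for unit tasks. For unit tasks the time-indexed formulation takes time $O(kT\log T)$.

The two negative statements are unconditional.

Problems with few job types are often tractable. Goemans and Rothvoss [10] solve bin packing and several scheduling problems in polynomial time when the number of types is fixed. For other high-multiplicity problems even membership in NP is unclear; see Brauner et al. [6]. Our problem with one worker and $k=2$ is the identical coupled task problem, whose complexity was left open by Orman and Potts [17]. Exact algorithms for it appear in [1, 4], and its cyclic version is polynomially solvable [14]. For identical jobs with a nondecreasing profile, Wu et al. [18] obtain a makespan within one job length of the optimum, and hence within a factor 2. With one worker, feasible schedules are independent sets in a distance graph, for which see [7]. We know of no earlier hardness result for the makespan of one job type with a bounded number of tasks.

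Several of our tools come from elsewhere. The closest precedent for the hardness result is the theorem of Gottesman and Irani [11] that tiling a square with a fixed set of tiles is NEXP-complete when the only input is the side length. Greenfeld and Tao [12] encode local rules by translates of very few sets in higher dimension. Codenotti, Gerace and Vigna [9] encode graphs by differences of integers to prove hardness for circulant graphs. We check computations by sorting, as in Gurevich and Shelah [13], and we choose our inequalities by the neighborhood growing argument of Nieberg, Hurink and Kern [16].

The paper is organized as follows. Section 2 gives the formulation and states the results. Section 3 introduces the valid inequalities and proves the factor 2. Section 4 shows how one labor profile can force the gaps between start times to spell a word obeying prescribed rules. Section 5 shows that such words can describe a computation with little waste. Section 6 derives the negative results, and Section 7 lists some open questions.

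## 2 Formulation and Results

An instance consists of a number $n$ of jobs, a capacity $L$, and a common integer profile $(\ell_0,\ldots,\ell_{p-1})$ with $0\le \ell_u\le L$ and $\ell_0,\ell_{p-1}>0$. A job started at the integer time $s\ge 0$ needs $\ell_u$ workers in period $s+u$ and finishes at time $s+p$. The minimum makespan is $C^*$.

A *task* is an interval of offsets on which the profile is constant and positive. The profile is given as a list of at most $k$ disjoint tasks, and is zero elsewhere. A *unit task* has length one. Numbers are written in binary unless stated otherwise.

Let $A=\{u:\ell_u>0\}$ and $A-A=\{u-v:u,v\in A\}$. When $L=1$ we identify the profile with $A$. In that case a schedule is feasible exactly when no two jobs have start times differing by an element of $A-A$.

### 2.1 The time-indexed formulation

For a horizon $T\ge p$, let $X_t$ be the number of jobs started at time $t$, with $X_t=0$ outside $0\le t\le T-p$. Then $C^*\le T$ if and only if the system

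$$\sum_t X_t=n \tag{1}$$

$$\sum_{u\in A}\ell_uX_{t-u}\le L\quad\text{for } t=0,\ldots,T-1 \tag{2}$$

$$X_t\in\mathbb Z_+\quad\text{for } t=0,\ldots,T-p \tag{3}$$

is feasible. This is the block formulation of [8] for one block, without the requirement that the jobs of the block run one after another. For $L=1$ and unit tasks it is a 0-1 program that can be written down in time $O(kT\log T)$.

Its linear relaxation is weak. Take $L=1$ and
$$A=\{0,\ldots,r-1\}\cup\{2r-1,3r-1,\ldots,r^2-1\},$$
so that there are $k=2r-1$ unit tasks and $p=r^2$. Every integer from $0$ to $p-1$ lies in $A-A$, so $C^*=np$. The relaxation is satisfied by $X_t=1/k$ for $0\le t<nk$. For large $n$ the gap exceeds $k/4$.

### 2.2 The main results

**Theorem 1** *Fix positive integers $k$ and $q$. Consider instances with at most $k$ tasks in which either $L$ is bounded by a constant or all tasks are unit tasks. One can compute in polynomial time a number $LB$ with*
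$$LB\le C^*\le\min\{2\,LB,\ (1+1/q)LB+p\}.$$
*Moreover, $O(T)$ valid inequalities can be added to (1)–(3) so that the linear relaxation is infeasible whenever $T<LB$.*

The algorithm returns a bound and not a schedule, since a list of start times may be exponentially long.

For the negative results, let $\mathrm{GAP}(k,\varepsilon)$ be the following promise problem. The input is an instance with $L=1$ and at most $k$ unit tasks, together with an integer $T\ge\max\{n,p\}$. It is a *yes-instance* if $C^*\le T$, and a *no-instance* if $C^*>(2-\varepsilon)T$. Running times refer to multitape Turing machines.

**Theorem 2** *For every $0<\varepsilon<1$ there is a $k$ such that:*

*(a) $\mathrm{GAP}(k,\varepsilon)$ is NEXP-hard.*

*(b) No nondeterministic machine running in time $O(T^{1-\varepsilon})$ accepts every yes-instance and no no-instance of $\mathrm{GAP}(k,\varepsilon)$. The same holds with yes and no exchanged.*

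Deciding whether $C^*\le T$ is in NEXP, as one can guess a solution of (1)–(3). So this problem is NEXP-complete for all sufficiently large fixed $k$.

Define an *$\varepsilon$-formulation* to be an algorithm that takes an input of $\mathrm{GAP}(k,\varepsilon)$ and writes down a linear system, with integrality conditions, that is feasible for yes-instances and infeasible for no-instances. This includes every exact formulation, with any choice of variables. We measure the time taken to write the system. Size alone would be meaningless, since an algorithm with unlimited time could solve the instance and output a single constraint.

**Corollary 1** *There is an absolute constant $\gamma>0$ such that for every $0<\varepsilon<1$ there is a $k$ with the following properties. No $\varepsilon$-formulation by 0-1 programs runs in time $O(T^{1-\varepsilon})$. No $\varepsilon$-formulation by general mixed integer programs runs in time $O(T^\gamma)$.*

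**Corollary 2** *For every $0<\varepsilon<1$ there is a $k$ such that, for $L=1$ and at most $k$ unit tasks:*

*(a) No polynomial time algorithm computes a lower bound within a factor $2-\varepsilon$ of $C^*$.*

*(b) No algorithm does so in time polynomial in $n$ and $p$, unless* EXP = NEXP.

*(c) There is no sound proof system in which such a bound always has a proof verifiable in time polynomial in $n$ and $p$, unless* NEXP = coNEXP.

Part (c) covers branch-and-cut trees of size polynomial in $n$ and $p$, for any cuts whose validity can be certified in such time.

The last result shows that some restriction on $k$ is needed in Theorem 1. Note that $p\le C^*\le np$ always holds.

**Theorem 3** *For every $0<\varepsilon<1$, if the number of tasks is unrestricted, it is NP-hard to approximate $C^*$ within a factor $n^{1-\varepsilon}$. This holds even if $L=1$ and all data are written in unary.*

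## 3 Window Inequalities

For a finite set $S\subset\mathbb Z$, let $\nu(S)$ be the largest number of jobs in a feasible schedule whose start times all lie in $S$. Let $I_N=\{0,\ldots,N-1\}$, where $N=T-p+1$. For a finite nonempty set $F\subset\mathbb Z$ and any $t\in\mathbb Z$, the *window inequality*

$$\sum_{s\in t+F}X_s\le\nu\big((t+F)\cap I_N\big) \tag{4}$$

is valid for (1)–(3). Each variable occurs in $|F|$ of these inequalities. Adding them gives

$$\sum_sX_s\le\Phi(N):=\frac1{|F|}\sum_{t\in\mathbb Z}\nu\big((t+F)\cap I_N\big). \tag{5}$$

Put $D=A-A$, and note that $0\in D$.

**Proposition 1** $\displaystyle \nu(I_N)\le\Phi(N)\le\frac{|F+D|}{|F|}\,\nu(I_N).$

**Proof:** The first inequality follows from (5). For the second, let $X^*$ attain $\nu(I_N)$ and fix $t$. Delete the jobs of $X^*$ that start in $t+F+D$, and insert a schedule attaining $\nu((t+F)\cap I_N)$.

The start times of a remaining job and an inserted job do not differ by an element of $D$. These two jobs therefore never need labor in the same period, and the new schedule is feasible. Since $X^*$ is optimal,
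$$\nu\big((t+F)\cap I_N\big)\le\sum_{s\in t+F+D}X^*_s.$$
Summing over $t$ counts each job of $X^*$ exactly $|F+D|$ times. □

Let $F_j=D+\cdots+D$ with $j$ summands, and let $\lambda$ be the length of a longest task.

**Proposition 2** *There is a constant $J=J(k,q)$ such that $|F_j+D|\le(1+1/q)|F_j|$ for some $1\le j\le J$.*

**Proof:** Let $a_1,\ldots,a_k$ be the first offsets of the tasks, with repetitions if there are fewer than $k$. Every element of $F_j$ has the form $\sum_ic_ia_i+z$, with integers $|c_i|\le j$ and $|z|\le j(\lambda-1)$. Since $|F_1|\ge2\lambda-1$, we get $|F_j|\le(2j+1)^{k+1}|F_1|$.

Choose $J$ with $(1+1/q)^J>(2J+3)^{k+1}$. If the statement failed for every $j\le J$, then $|F_{J+1}|$ would exceed this bound. □

From now on let $F=F_j$ for such a $j$. The set $F_j$ is a union of at most $k^{2j}$ intervals, each containing at most $2j\lambda$ integers. So $j$ and $|F|$ can be found in polynomial time.

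**Proposition 3** *Under the hypotheses of Theorem 1, $\Phi(N)$ can be computed in polynomial time.*

**Proof:** Suppose first that all tasks are unit tasks. Then $|F|$ is bounded by a constant. We have $\nu((t+F)\cap I_N)=\nu(F\cap(I_N-t))$, and the set $F\cap(I_N-t)$ changes at most $2|F|$ times as $t$ increases. Each value of $\nu$ is the optimum of an integer program with at most $|F|$ variables and $k|F|$ labor constraints. Integer programs in fixed dimension are solvable in polynomial time [15].

Suppose now that $L$ is bounded. Any $\lambda$ consecutive periods contain at most $L$ starts, because the longest tasks of these jobs share a period. Each term of (5) is thus at most the constant $2jLk^{2j}$. It suffices to find, for each $r\ge1$ up to this constant, the cardinality of
$$Y_r=\{t:\nu((t+F)\cap I_N)\ge r\},$$
since the sum in (5) equals $\sum_r|Y_r|$.

Consider start times $s_1,\ldots,s_r\in I_N$. Enumerate the interval of $F$ containing each $s_i-t$. Enumerate also the order, with ties, of the at most $2kr$ task endpoints. This order determines whether the labor constraints hold, and we keep the cases in which they do.

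Each case is a system of difference constraints and bounds on $s_1,\ldots,s_r,t$ with integer data. Its feasible integer values of $t$ form an interval, which is found by shortest path computations. So $Y_r$ is a union of a constant number of known intervals. □

**Proof of Theorem 1:** The function $\Phi$ is nondecreasing, and $\Phi(np)\ge n$. Find by bisection the least $N_0\ge1$ with $\Phi(N_0)\ge n$, and put $LB=N_0+p-1$.

By (5), no fractional vector satisfies (1) and (4) when $T<LB$. In particular $LB\le C^*$. Since $F\subseteq[-jp,jp]$, only $O(T)$ of the inequalities (4) are nontrivial.

By Propositions 1 and 2, at least $qn/(q+1)$ jobs can start in $I_{N_0}$. They finish by time $LB$. Cover $I_{N_0}$ by $q$ intervals of length $\lceil N_0/q\rceil$. One of them contains at least $n/(q+1)$ of these starts. Repeat that part of the schedule from time $LB$ onward. At least $n$ jobs have now been scheduled, so
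$$C^*\le LB+\lceil N_0/q\rceil+p-1.$$
Both upper bounds follow. □

## 4 From Words to Labor Profiles

From here on $L=1$. A *word problem* consists of:

- an alphabet $\Sigma=\{1,\ldots,m\}$ and a map $\mu:\Sigma\to\{0,1\}$, where letters with $\mu(a)=1$ are called *marked*;
- a length $n$, and a set $\Lambda$ of at most $r$ integer *lags* with $\{1,2,3\}\subseteq\Lambda\subseteq[1,n/4]$;
- for each $w\in\Lambda$, a set $R_w$ of ordered pairs of distinct letters.

A *solution* is an $n$-periodic sequence $(a_i)_{i\in\mathbb Z}$ of letters that has exactly one marked position per period and satisfies $(a_i,a_{i+w})\in R_w$ for all $i$ and all $w\in\Lambda$.

We will force jobs to start at nearly equal distances $Q$. The small displacement of the $i$th job will encode the letter $a_i$. The main point is that the number of tasks depends on $m$ and $r$, but not on $n$ or on the sizes of the lags.

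### 4.1 Encoding the letters

Put $B=3m^2+1$ and
$$\sigma(a)=4(a+Ba^2+B^2a^3),\qquad \Delta=\{\sigma(b)-\sigma(a):a,b\in\Sigma,\ a\ne b\}.$$

A sum $\sigma(a)+\sigma(b)+\sigma(c)$ determines the first three power sums of $a,b,c$, and hence the multiset $\{a,b,c\}$. It follows that each element of $\Delta$ comes from a unique ordered pair $(a,b)$. All elements of $\Delta$ are nonzero multiples of 4.

**Proposition 4** *Let $K$ be a finite nonempty set of integers whose nonzero differences lie in $\Delta$. Then $K\subseteq c+\eta\,\sigma(\Sigma)$ for some integer $c$ and some sign $\eta\in\{1,-1\}$. If $|K|\ge3$, the pair $(c,\eta)$ is unique.*

**Proof:** The case $|K|=1$ is clear. Otherwise fix $z\in K$. Every other element of $K$ equals $z+\sigma(b)-\sigma(a)$ for a unique pair $(a,b)$ with $a\ne b$.

Take two such pairs $(a,b)\neq(a',b')$. The corresponding elements differ by some $\sigma(v)-\sigma(u)$, so $\{b,a',u\}=\{a,b',v\}$ as multisets. If $a\ne a'$ and $b\ne b'$, the left side has two entries outside $\{a,b'\}$, whereas the right side has at most one. So any two pairs agree in their first or their second entry.

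Pairwise intersecting edges of a bipartite graph form a star. Hence either all pairs have the same first entry $a$, or all have the same second entry $b$. Take $(c,\eta)=(z-\sigma(a),1)$ in the first case and $(c,\eta)=(z+\sigma(b),-1)$ in the second.

Conversely, a representation with $\eta=1$ forces a common first entry $a$ with $c=z-\sigma(a)$. One with $\eta=-1$ forces a common second entry $b$ with $c=z+\sigma(b)$. Two different pairs cannot share both entries, which gives uniqueness when $|K|\ge3$. □

**Corollary 3** *Let $(z_i)$ be a sequence of integers, indexed by a finite or infinite interval, with $z_j-z_i\in\Delta$ whenever $1\le j-i\le3$. Then there are $c$, $\eta$ and letters $a_i$ such that $z_i=c+\eta\,\sigma(a_i)$ for all $i$.*

**Proof:** For at most four terms, apply Proposition 4 directly. Otherwise apply it to each group of four consecutive terms. Successive groups share three distinct integers, so they have the same pair $(c,\eta)$. □

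The sign cannot be avoided, because the mirror image of a feasible set of start times is again feasible.

### 4.2 Profiles with prescribed conflicts

Given integers $Q>2H$, call an integer *near* if it is within distance $H$ of a multiple of $Q$, and *far* otherwise.

**Proposition 5** *For all integers $H\ge2$ and $s\ge1$ there are $Q>2H$ and $k_0$ with the following property. Given a nonempty set $E$ of at most $s$ positive near integers, one can find in polynomial time a set $A$ of at most $k_0$ integers such that:*

1. *the positive near elements of $A-A$ are exactly those of $E$;*
2. *$A-A$ contains every far integer in $[1,Q]$;*
3. *$\min A=0$ and $\max A\le3Q+\max E$.*

**Proof:** Put
$$u=10H,\qquad M=u+6u^2+2s,\qquad Q=Mu+u^2+u,\qquad k_0=2M.$$
Start with a union of two progressions, as in the usual construction of a sparse ruler:

$$A_0=\{iu:0\le i\le M\}\cup\{-j(u+1):1\le j\le u-1\}. \tag{6}$$

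This set has $M+u$ elements. Its positive differences lie in $[u,Q-u-1]$, so they are far. They include every $d\in[u^2,Mu]$: if $j$ is the remainder of $d$ modulo $u$, then $d-j(u+1)$ is a multiple of $u$ in $[0,Mu]$. So at most $3u^2$ integers of $[1,Q]$ are missing.

Now treat in turn each missing far integer $d\in[1,Q]$ and each $d\in E$. Add two points $y$ and $y+d$, with $0\le y<Q$, such that their differences with all earlier points are far.

The set never has more than $M+u+2(3u^2+s)=2M$ points. Each earlier point excludes at most $2(2H+1)\le5H$ values of $y$. At most $10HM=uM<Q$ values are excluded in all, so a suitable $y$ exists.

The only positive difference created in such a step that can be near is $d$ itself. This proves 1 and 2. All points lie between $-Q$ and $2Q+\max E$, and a translation gives 3. □

### 4.3 Periodic schedules

A *$(P,n)$-schedule* for $A$ is a strictly increasing sequence $(x_i)_{i\in\mathbb Z}$ of integers with $x_{i+n}=x_i+P$ and with $x_j-x_i\notin A-A$ for all $i\ne j$.

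**Proposition 6** *For all $m$ and $r$ there are $Q$ and $k_0$ with the following property. Given a word problem, put $P=nQ+1$. One can find, in time polynomial in $\log n$, a set $A\subseteq[0,P)$ with $0\in A$ and $|A|\le k_0$ that has a $(P,n)$-schedule if and only if the word problem has a solution.*

**Proof:** Put $h=\sigma(m)$, $H=3h$ and $s=H+r(2H+1)$. Take $Q$ and $k_0$ from Proposition 5. Define the sets of permitted deviations
$$G_1=\{\sigma(b)-\sigma(a)+\mu(b):(a,b)\in R_1\},$$
$$G_w=\{\sigma(b)-\sigma(a)+\beta:(a,b)\in R_w,\ \beta\in\{0,1\}\}\quad\text{for } w\in\Lambda\setminus\{1\}.$$
Their elements have absolute value less than $h$. Apply Proposition 5 to
$$E=\{1,\ldots,H\}\ \cup\ \bigcup_{w\in\Lambda}\Big(wQ+\big(\{-H,\ldots,H\}\setminus G_w\big)\Big).$$
Since $n\ge12$, we have $\max A\le3Q+nQ/4+H<P$.

Suppose that $(a_i)$ is a solution. Define $x_0=0$ and
$$x_{i+1}-x_i=Q+\sigma(a_{i+1})-\sigma(a_i)+\mu(a_{i+1}). \tag{7}$$
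These gaps are positive, and $x_{i+n}=x_i+P$. For $1\le w\le n$, summing (7) gives
$$x_{i+w}-x_i=wQ+\sigma(a_{i+w})-\sigma(a_i)+\beta\quad\text{with }\beta\in\{0,1\}. \tag{8}$$
This number is within $h$ of $wQ$, and it lies in $wQ+G_w$ if $w\in\Lambda$. So it is near and outside $E$, and hence outside $A-A$. For $w>n$ the difference exceeds $P>\max A$. Thus $(x_i)$ is a $(P,n)$-schedule.

Conversely, let $(x_i)$ be any $(P,n)$-schedule. We recover a solution through four observations.

*Observation 1: Every gap $x_{i+1}-x_i$ either lies in $Q+G_1$ or exceeds $Q+H$.*

Every other integer in $[1,Q+H]$ is either in $E$ or a far integer below $Q$, so it lies in $A-A$. Call the two kinds of gap *short* and *long*. A short gap can be written uniquely as $Q+\delta_i+\beta_i$, with $\delta_i\in\Delta$ and $\beta_i\in\{0,1\}$.

*Observation 2: On any run of consecutive short gaps there are a sign $\eta$ and letters $a_i$ with $\delta_i=\eta(\sigma(a_{i+1})-\sigma(a_i))$.*

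The sum of $w\le3$ consecutive short gaps is within $H$ of $wQ$ and is not in $E$. As $w\in\Lambda$, this sum lies in $wQ+G_w$. The corresponding $\beta_i$ add up to at most 3, and the $\delta_i$ are multiples of 4. Therefore the corresponding $\delta_i$ add up to an element of $\Delta$. Now apply Corollary 3 to the partial sums of the $\delta_i$.

*Observation 3: There is no long gap.*

Otherwise a period splits into stretches, each consisting of some number $v\ge0$ of short gaps followed by one long gap. By Observation 2, the $\delta_i$ of a stretch telescope to at least $-h$. The stretch therefore has length more than
$$vQ-h+Q+H=(v+1)Q+2h.$$
This gives $P>nQ+2h$, contrary to $P=nQ+1$.

*Observation 4: We may assume that (7) holds for all $i$, with $(a_i,a_{i+1})\in R_1$.*

Observation 2 now applies to the whole sequence. If $\eta=-1$, replace $x_i$ by $-x_{-i}$ and $a_i$ by $a_{-i}$. This gives a $(P,n)$-schedule with $\eta=1$. Each gap lies in $Q+G_1$, and each element of $\Delta$ determines its pair of letters. So $(a_i,a_{i+1})\in R_1$ and $\beta_i=\mu(a_{i+1})$.

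The gaps are $n$-periodic and determine the letters, so $(a_i)$ is $n$-periodic. Summing (7) over a period shows that exactly one position per period is marked. Hence (8) holds.

Finally let $w\in\Lambda$. The difference in (8) is within $H$ of $wQ$ and is not in $E$, so it lies in $wQ+G_w$. Comparing remainders modulo 4 shows that $\sigma(a_{i+w})-\sigma(a_i)=\sigma(b)-\sigma(a)$ for some $(a,b)\in R_w$. By uniqueness, $(a_i,a_{i+w})=(a,b)$. □

### 4.4 A gap of almost two

Repeating the profile turns a periodic obstruction into a large loss in makespan.

**Proposition 7** *Let $A\subseteq[0,P)$ with $0\in A$, and let $g\ge1$ be an integer. Consider $n$ jobs with the profile $A'=A+\{0,P,\ldots,gP\}$. If $A$ has a $(P,n)$-schedule, then $C^*\le(g+2)P$. Otherwise $C^*>2gP$.*

**Proof:** The job length satisfies $gP<p\le(g+1)P$, and
$$A'-A'=(A-A)+\{jP:|j|\le g\}.$$

Given a $(P,n)$-schedule, use its $n$ elements in $[0,P)$ as start times. If $x\ne y$ are two of them, then $x$ and $y+jP$ are distinct elements of the periodic schedule for every $j$. So $x-y\notin A'-A'$. The schedule is feasible, and its makespan is at most $(g+2)P$.

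Conversely, suppose that $C^*\le2gP$. All start times of an optimal schedule then lie in $[0,gP)$. Let $x$ and $y$ be the start times of two different jobs. If $x-y=d+jP$ with $d\in A-A$ and $j\in\mathbb Z$, then $|j|P<gP+P$. So $|j|\le g$ and the two jobs conflict, which is impossible.

Thus $x-y$ is not congruent modulo $P$ to any element of $A-A$, and in particular not to $0$. Also, no nonzero multiple of $P$ lies in $A-A$. Adding all multiples of $P$ to the start times therefore gives a $(P,n)$-schedule. □

## 5 From Computations to Words

The usual tableau of a computation of $t$ steps has about $t^2$ entries. That would give only the exponent $1/2$ in Theorem 2(b), so we need a more economical encoding.

Let $\mathcal U_d$ be the class of sets $U$ of positive integers such that the unary language $\{1^W:W\in U\}$ is accepted by a nondeterministic machine in time $O(W^d)$.

We use the following routing fact. Place one item on each vertex of the grid $\{0,\ldots,W-1\}^e$. In one round, items may be exchanged along the edges of a matching. Then every permutation of the items can be carried out in $(2e-1)W$ rounds. This follows by induction from two results in Alon, Chung and Graham [2]: a path with $W$ vertices needs at most $W$ rounds, and the numbers of rounds for a Cartesian product satisfy $rt(G\times G')\le2\,rt(G)+rt(G')$.

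**Proposition 8** *Let $d\ge1$ and $U\in\mathcal U_d$. There are constants $m$ and $r$ such that, for every sufficiently large $W$, one can construct in time polynomial in $\log W$ a word problem of length $n=2(d+1)W^{d+3}$ that has a solution if and only if $W\in U$.*

**Proof:** Put $e=d+1$ and $t=W^e$.

*The machine.* Take a machine for $U$ with one-way infinite tapes, and modify it as follows. It starts on blank tapes in a new state $q_0$. In this state it writes a 1 on the input tape, moves right, and either stays in $q_0$ or leaves $q_0$ forever. It then rewinds and runs the original machine. After accepting, it idles in an accepting state.

Number the steps from 0. For large $W$, we have $W\in U$ if and only if there is a run of $t$ steps such that

(∗) steps $0$ and $W-1$ begin in $q_0$, step $W$ does not, and step $t-1$ begins in the accepting state.

Describe step $\tau$ by its transition and, for each tape, by a *record*
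$$(\text{head position},\ \text{time},\ \text{symbol read},\ \text{symbol written}).$$
A list of $t$ such descriptions comes from a run satisfying (∗) exactly when the following two conditions hold.

(C1) Condition (∗) holds, and each transition begins in the state in which the preceding one ends. The times are $0,1,\ldots,t-1$. The head positions start at 0 and change as the transitions prescribe. The symbols in the records are those of the transitions.

(C2) For each tape, sort its records lexicographically by position and time. A record whose predecessor has the same position reads the symbol written by that predecessor. Every other record reads a blank.

*Local rules.* For now we allow rules more general than those of a word problem. A letter has a fixed number of components, called tracks. A rule is a condition on the letters at a fixed number of positions $i+w_0,i+w_1,\ldots$, imposed for all $i$ modulo $n$. The shifts $w_j$ will be fixed polynomials in $W$, of absolute value at most $2Wt$. For large $W$ this is at most $n/4$. We number the positions so that the unique marked one is 0.

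*Coordinates.* Let $v\in\{W,Wt\}$, which divides $n$. Introduce a 0-1 track $f$ with two rules:

- if $i$ is not marked, then $f_i\le f_{i-1}$;
- if $i$ is marked, then $f_{i+v-1}=1$ and $f_{i+v}=0$.

These rules hold exactly when $f$ is the indicator of $\{0,\ldots,v-1\}$. Introduce another 0-1 track $f'$ with $f'_{i+v}=f'_i$. Where $f_i=1$, require that $f'_i=1$ if and only if $i$ is marked. Then $f'$ is the indicator of the multiples of $v$.

These tracks divide a period into $2eW$ *rows*. Each row has $t$ *cells*, and each cell has $W$ positions. The track $f$ for $v=Wt$ identifies the first row. A copy of it shifted by $Wt$ identifies the last row.

Each cell stores a transition and one record per tape. Positions and times are $W$-bit numbers, with one bit at each position of the cell. This is enough because $t<2^W$ for large $W$. The transition and the symbols are repeated at every position of the cell, which is a local rule.

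*Comparing cells.* Suppose that a finite automaton reads in parallel a cell and a fixed number of other cells at prescribed offsets from it. Local rules can require that it always accepts: add a track holding its state, restart it at the first position of each cell, and require acceptance at the last. The automaton may also read the marks and the coordinate tracks.

Such automata can test whether a binary number is zero, compare two numbers, and test whether one exceeds the other by exactly one. We can therefore impose the following requirements.

1. The first row satisfies (C1). This involves consecutive cells of that row, and the four cells that lie $0$, $W-1$, $W$ and $t-1$ cells after the marked cell.
2. For each tape, every cell outside the first row has the same record as some cell that lies $t+o$ cells earlier, with $o\in\{0,\pm1,\pm W,\ldots,\pm W^{e-1}\}$, and that is not in the last row.
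3. For each tape, the records in the last row are strictly increasing in (position, time), and their symbols satisfy the condition in (C2).

*Correctness.* Suppose that a word satisfies these rules. Number its cells from 0. A cell $c\ge t$ copies each of its records from a cell $c'=c-t-o$, with $-t<c'<c$. A negative $c'$ would denote a cell of the last row, which requirement 2 excludes. So $0\le c'<c$.

By induction, every record is a copy of a record in the first row. For each tape, the last row contains $t$ distinct records, so it is the sorted list of the $t$ records of the first row. Hence (C1) and (C2) hold, and $W\in U$.

Conversely, suppose that $W\in U$, and write a run satisfying (∗) in the first row. Identify the $t$ cells of a row with the vertices of the grid, using base $W$ digits. For each tape, route the records to their sorted places, using one round between each two consecutive rows. There are $2eW-1\ge(2e-1)W$ rounds available. Neighbors in the grid have indices differing by some $W^j$ with $0\le j<e$, so requirement 2 holds. Requirements 1 and 3 hold by construction.

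*Reduction to pairs.* List the shifts used by the rules as $w_0=0,w_1,\ldots,w_s$. For large $W$ they are distinct. Replace the letter at $i$ by the tuple of the letters at $i+w_0,\ldots,i+w_s$. Admit as new letters only the tuples that satisfy the rules, and mark a tuple when its component 0 is marked.

It remains to require that component $j$ at position $i$ equals component 0 at position $i+w_j$. This is a relation on pairs with lag $|w_j|$. Intersect relations that have the same lag, and add the lags $1,2,3$ with trivial relations if they are absent. The number of lags is at most a constant $r$.

Finally, add a track with $2r+1$ colors, and require different colors at positions that differ by a lag. The graph so defined on the residues modulo $n$ has no loops and has degree at most $2r$, so such a coloring always exists. Every relation now contains only pairs of distinct letters. □

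## 6 Limits on Bounds and Formulations

### 6.1 A fixed number of tasks

**Proposition 9** *Let $d\ge1$, $U\in\mathcal U_d$ and $0<\varepsilon<1$. There are a constant $k$ and a map, computable in time polynomial in $\log W$, from positive integers $W$ to inputs of $\mathrm{GAP}(k,\varepsilon)$ with $T=O(W^{d+3})$. It sends members of $U$ to yes-instances and nonmembers to no-instances.*

**Proof:** Apply Propositions 8, 6 and 7 in that order, with $g=\lceil4/\varepsilon\rceil$ and $T=(g+2)P$. The profile has at most $k=(g+1)k_0$ unit tasks. We have $T\ge\max\{n,p\}$ and $2gP\ge(2-\varepsilon)T$. The finitely many small values of $W$ are sent to fixed instances. □

**Proof of Theorem 2:** Hardness for one value of $k$ implies hardness for all larger values, so we may treat the assertions separately.

(a) By padding, some NEXP-complete language of binary strings $x$ is accepted in nondeterministic time $O(2^{|x|})$. Following Book [5], let $U$ consist of the integers with binary expansion $1x$ for $x$ in this language. Then $U\in\mathcal U_2$, and Proposition 9 gives a reduction that runs in time polynomial in $|x|$.

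(b) Choose an integer $d\ge3$ with $(d+3)(1-\varepsilon)\le d-1$. Žák's hierarchy theorem [19] states that if $t_2$ is time-constructible and $t_1(W+1)=o(t_2(W))$, then some unary language lies in $\mathrm{NTIME}(t_2)$ but not in $\mathrm{NTIME}(t_1)$. So there is a set $U\in\mathcal U_d\setminus\mathcal U_{d-1}$. Take $k$ from Proposition 9.

Suppose that a machine as in (b) exists. On input $1^W$, convert $W$ to binary, apply the map of Proposition 9, and run that machine. This accepts $U$ in time
$$O\big(W\log W+W^{(d+3)(1-\varepsilon)}\big)=O(W^{d-1}),$$
a contradiction.

To exchange yes and no, it suffices to apply the same argument to a set $U'\in\mathcal U_d$ whose complement is not in $\mathcal U_{d-1}$. Such a set comes from direct diagonalization. On input $1^W$, let $i$ be the exponent of 2 in $W$. Run a universal nondeterministic machine for $W^d$ steps to simulate machine $i$ on $1^W$, and accept if the simulated run accepts. Let $U'$ be the set accepted.

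For each fixed $i$, the simulation overhead is at most logarithmic [3]. So if machine $i$ runs in time $O(W^{d-1})$, it agrees with $U'$ on all large $W$ with exponent $i$. It therefore does not accept the complement of $U'$. □

**Proof of Corollary 1:** Take $k$ from Theorem 2 for $\varepsilon/2$. An $\varepsilon$-formulation also separates the yes-instances from the no-instances of $\mathrm{GAP}(k,\varepsilon/2)$.

Feasibility of a 0-1 program of length $S$ can be verified in nondeterministic time $S(\log S)^{O(1)}$. One guesses the values of the variables, attaches them to their occurrences by sorting, and adds up each row. A formulation running in time $O(T^{1-\varepsilon})$ would thus give a nondeterministic machine running in time $O(T^{1-\varepsilon/2})$, contrary to Theorem 2(b).

Feasibility of mixed integer programs is in NP, so it can be verified in time $O(S^c)$ for an absolute constant $c\ge1$. With $\gamma=1/(2c)$, a formulation running in time $O(T^\gamma)$ would give a machine running in time $O(T^{1/2})$. This is again impossible. □

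**Proof of Corollary 2:** Take $k$ from Theorem 2. A number $LB$ with $LB\le C^*\le(2-\varepsilon)LB$ satisfies $LB\le T$ on yes-instances and $LB>T$ on no-instances. The input has length $O(\log T)$, so part (a) follows from Theorem 2(b).

Time polynomial in $n$ and $p$ is at most exponential in the input length. By Theorem 2(a), an algorithm as in part (b) would put NEXP inside EXP. Guessing a bound $LB>T$ together with its proof, as in part (c), would put coNEXP inside NEXP. □

The zero entries of the profile are not essential for hardness. Replace each entry 1 by $n+1$ and each entry 0 by 1, and take $L=2n$. The feasible schedules are unchanged, and the new profile has at most $2k-1$ tasks.

### 6.2 An unrestricted number of tasks

**Proof of Theorem 3:** Zuckerman [20] proved that for every $\delta>0$ it is NP-hard to approximate the clique number $\omega$ of a graph with $m$ vertices within $m^{1-\delta}$. Hence, for $0<\delta<1/2$, it is NP-hard to distinguish $\omega\ge m^{1-\delta}$ from $\omega\le m^\delta$.

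Take a graph with vertex set $\Sigma=\{1,\ldots,m\}$. With $\sigma$ as in Section 4.1, let
$$S=\{|\sigma(a)-\sigma(b)|:ab\text{ is an edge}\}.$$
Put $u=\sigma(m)$, $M=2u^3$ and $V=Mu$. All elements of $S$ are less than $u$.

Start from the set (6) with these values of $u$ and $M$. Its positive differences are at least $u$ and include all of $[u^2,V]$. For each $d\in[1,u^2)\setminus S$ in turn, append the points $z+u$ and $z+u+d$, where $z$ is the current maximum. Then translate the set so that it starts at 0.

For the resulting profile $A$, the integers of $[1,V]$ missing from $A-A$ are exactly those of $S$. Its length satisfies
$$V<p\le V+u^2+u^2(u+u^2)\le2V,$$
which is polynomial in $m$. Take $n=\lceil m^{1-\delta}\rceil$ jobs.

If $\omega\ge m^{1-\delta}$, start the jobs at the times $\sigma(a)$, for $a$ in a clique of size $n$. This gives $C^*\le p+u\le3V$.

In any feasible schedule, the start times within $V$ consecutive periods have all their positive differences in $S$. By Proposition 4 they have the form $c+\eta\,\sigma(a)$. The corresponding vertices form a clique, because each element of $\Delta$ determines its pair of letters. So there are at most $\omega$ such start times.

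Since $p>V$, the start times of an optimal schedule are covered by at most $C^*/V$ intervals of $V$ periods. If $\omega\le m^\delta$, it follows that $C^*\ge Vn/m^\delta$.

The ratio between the two cases is at least $n/(3m^\delta)$. This exceeds $n^{1-\varepsilon}$ when $\delta$ is small enough and $m$ is large. □

## 7 Conclusions

For identical jobs without precedence constraints, the two issues raised in [8] have sharp worst-case answers. With a fixed number of tasks, and with fixed capacity or unit tasks, window inequalities reduce the gap of the time-indexed relaxation to 2. No polynomial time method achieves a smaller constant for every fixed number of tasks. In the same sense, no 0-1 formulation can be generated faster than the time-indexed one by a power of the horizon. The negative results apply equally to any version of LCSP whose input format includes this case.

The constants in these results are very large. The windows of Section 3 grow quickly with $k$, and the number of tasks in Theorem 2 is far beyond what occurs in practice. The least $k$ for which the problem is intractable is unknown, and our results do not settle the coupled task case $k=2$. It is also open whether Theorem 1 holds when both the capacity and the task lengths are unrestricted.

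Finally, our hard instances have many copies of one job in progress at once. The results therefore do not determine the complexity of a fixed number of orders whose jobs must run in sequence.
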